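# Branch and Bound on boxes beats complete enumeration once every variable has three values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study by how much a Branch and Bound method that partitions boxes can beat complete enumeration in the worst case. The problem is to minimize a separable, possibly nonconvex, quadratic function over $\{0,\dots,k-1\}^n$ under any number of linear constraints. For $k=2$ it is known that nothing can be saved. For every $k\ge3$ we prove that $O(k^{n-1}/n^{1/4})$ boxes suffice. The bound improves to $O(k^{n-1}/\sqrt n)$ if the objective is convex or linear in a fixed fraction of the variables. The same improvement holds for every such quadratic function if $k\ge n^3$ and infeasible boxes are detected by linear programming. In these two cases the order is optimal. The main tool is a geometric theorem: for $k\ge3$, a convex set without integer points meets only an $O(1/\sqrt n)$ fraction of the axis-parallel lines of the grid.

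*Keywords:* Nonconvex integer quadratic programming; Branch and Bound; Complete enumeration; Lattice-free convex sets

## 1. Introduction

Worst-case results on Branch and Bound are mostly negative. Jeroslow [10] showed that one equation can force an exponential tree. For 0–1 variables, Dey, Dubey and Molinaro [6], improving on Dadush and Tiwari [5], showed that the cross-polytope forces $2^n$ leaves, which is complete enumeration.

Zhu [14] proved a positive result. For a separable quadratic objective, he observed that one of the $2^n$ sub-boxes of a bisected box can be deleted. With $k=2^l$ values per variable, this gives at most $2(2^n-1)^l=2k^n(1-2^{-n})^l$ boxes. The bound falls below $k^n$ only when $k$ is doubly exponential in $n$. So we ask: how many values per variable are really needed, and how large is the saving?

The question leads to counting the grid lines that meet a convex set without integer points. For a hyperplane, counts of this kind are due to O'Neil [13] and to Bárány and Frankl [3]. In particular, a hyperplane cuts an $O(1/\sqrt n)$ fraction of the edges of the binary cube. General convex sets behave differently. For an intersection of $m$ halfspaces in the binary cube, the fraction of boundary edges can have order $\sqrt{(\log m)/n}$ (Kane [12]). For convex sets in the ternary cube, the largest fraction is $n^{-1/4}$ up to a logarithmic factor (Black, Blais and Harms [4]). We show that for $k\ge3$ every convex set without integer points obeys the hyperplane bound, whatever its number of facets.

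The problem considered is
$$
(QP)\qquad \min\ f(x)=\sum_{i=1}^n(q_ix_i^2-r_ix_i)\quad\text{s.t.}\quad x\in S\cap\mathbb Z^n,
$$
where $X=[0,k-1]^n$, $S=\{x\in X: a_j^Tx\le b_j,\ j=1,\dots,m\}$, and all data are integers. Let $n_+$ be the number of indices with $q_i\ge0$.

Section 2 proves the geometric theorem. Section 3 gives an algorithm which, for $k\ge3$, generates an expected number of
$$
O\big(k^{n-1}/\max\{\sqrt{n_+},\,n^{1/4}\}\big)
$$
boxes. With a linear programming test and $k\ge n^3$, it generates $O(k^{n-1}/\sqrt n)$. Jeroslow's equation shows that no method of this type can guarantee a smaller order than $k^{n-1}/\sqrt n$. Section 4 shows that, for convex objectives and $k=2^l\ge4$, a version of Zhu's bisection algorithm attains this order too.

All results concern methods whose subproblems are boxes. Lattice algorithms use other subproblems and can be much faster when $k$ is large; see [9] for linear objectives and [1] for quadratic ones.

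## 2. Faces that survive branching

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Boxes have integer vertices. A *$t$-face* of $X$ is obtained by fixing $n-t$ coordinates at values in $\{0,\dots,k-1\}$. Its other $t$ coordinates are *free* and range over $[0,k-1]$.

A family of boxes is *one-sided in $X$* if, for every integer point $y\in X$, there is a vector $c(y)$ such that each box of the family contains a point $z$ with
$$
c(y)^T(z-y)<0. \tag{1}
$$

For a random variable $\xi$, put $Q(\xi,\lambda)=\sup_a P(a\le\xi\le a+\lambda)$. This function is subadditive in $\lambda$.

**Lemma 1.** Let $\xi=\sum_i\xi_i$ be a sum of independent random variables with finitely many values. Let $\rho_i=\max\xi_i-\min\xi_i$, and suppose that $\operatorname{Var}\xi_i\ge\rho_i^2/32$. Then for $\lambda>0$,
$$
Q(\xi,\lambda)\lesssim\lambda\Big(\sum_i\min\{\rho_i^2,\lambda^2\}\Big)^{-1/2}.
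$$

**Proof.** Let $\tilde\xi_i$ be the difference of two independent copies of $\xi_i$. Esseen's inequality [7] states that
$$
Q(\xi,\lambda)\lesssim\lambda\Big(\sum_iE\min\{\tilde\xi_i^2,\lambda^2\}\Big)^{-1/2}.
$$
If $\rho_i>0$, then $|\tilde\xi_i|\le\rho_i$ shows that the $i$th term is at least $\min\{1,\lambda^2/\rho_i^2\}E\tilde\xi_i^2\ge\min\{\rho_i^2,\lambda^2\}/16$. $\square$

The next lemma is the heart of the paper. As in density increment arguments, we pass to a subcube on which a normalized density is largest. There no coordinate can be much biased. But the centre of the subcube is an integer point, so the family lies essentially on one side of a hyperplane through the centre. These two facts force it into a thin slab.

**Lemma 2.** Let $1\le t\le n$. Let $\mathcal A$ be a set of pairs $(x,I)$, where $x\in\{-1,0,1\}^n$ and $I$ is a $t$-subset of $\{1,\dots,n\}$. Suppose that

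(i) whether $(x,I)\in\mathcal A$ does not depend on the coordinates $x_i$ with $i\in I$;

(ii) for every $y\in\{-1,0,1\}^n$ there is a vector $c$ with $c^T(x-y)<4\sum_{i\in I}|c_i|$ for all $(x,I)\in\mathcal A$.

Then $\mathcal A$ contains a fraction $\lesssim t^2/\sqrt n$ of all pairs.

**Proof.** Consider a set $J$ of $d\ge t$ indices and a vector $u$ of values for the other coordinates. Let $\alpha$ be the density of $\mathcal A$ among the pairs with $I\subseteq J$ and $x=u$ outside $J$. Choose $(J,u)$ to maximize
$$
\Lambda=\alpha\sqrt d.
$$
It suffices to prove $\Lambda\lesssim t^2$, and we may assume $\alpha>0$. Let $\mu$ be the uniform distribution on the pairs belonging to $(J,u)$, and let $\nu$ be $\mu$ conditioned on $\mathcal A$.

Apply (ii) to the point $y$ that is $0$ on $J$ and $u$ elsewhere, and restrict $c$ to $J$. The restriction is nonzero because the inequality is strict. Normalize it so that $\|c\|_2=1$, and put
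$$
\xi=\sum_{i\in J}c_ix_i,\qquad W=\sum_{i\in I}|c_i|,\qquad \sigma(\lambda)^2=\sum_{i\in J}\min\{c_i^2,\lambda^2\}.
$$
Then $\xi<4W$ on the support of $\nu$. Under $\mu$, Lemma 1 gives $Q(\xi,\lambda)\lesssim\lambda/\sigma(\lambda)$.

*Part 1: consequences of maximality.* Write $(a)_t=a(a-1)\cdots(a-t+1)$. Let $T\subseteq J$, $U=J\setminus T$ and $v\in\{-1,0,1\}^T$. If $|U|\ge t$, fixing $x_T=v$ gives another candidate in the maximization, whose density is at most $\alpha\sqrt{d/|U|}$. Hence
$$
\nu(I\subseteq U,\ x_T=v)\le3^{-|T|}\frac{(|U|)_t}{(d)_t}\sqrt{\frac d{|U|}}\le3^{-|T|}. \tag{2}
$$
If $|U|<t$, the left side is zero. We derive three estimates from (2).

First take $T=\{i\}$. The three numbers $\nu(i\notin I,\ x_i=v)$ are at most $1/3$ and sum to $1-\nu(i\in I)$. Given $i\in I$, the coordinate $x_i$ is uniform by (i). So $|E_\nu x_i|\le\nu(i\in I)$, and
$$
|E_\nu\xi|\le E_\nu W. \tag{3}
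$$

Second, for every $T\subseteq J$,
$$
\nu(I\cap T\ne\emptyset)\le e\sqrt{(t+1)|T|/d}. \tag{4}
$$
To prove this, let $j=|T|$. We may assume $j\ge1$ and $(t+1)j\le d$. Form a set $U$ by adding to $T$ a uniformly random $tj$-subset of $J\setminus T$. A fixed $I$ that meets $T$ has at most $t-1$ elements outside $T$. It is therefore contained in $U$ with probability at least $(tj)_{t-1}/(d-1)_{t-1}$. On the other hand, summing (2) over all values outside $U$ gives
$$
\nu(I\subseteq U)\le\sqrt{\frac{(t+1)j}{d}}\ \frac{(tj+j-1)_{t-1}}{(d-1)_{t-1}}.
$$
Now (4) follows from $(tj+j-1)_{t-1}/(tj)_{t-1}\le(1+1/t)^{t-1}\le e$.

Third, for every $L\subseteq J$,
$$
E_\nu\Big|\sum_{i\in L\setminus I}c_ix_i\Big|\le e\sqrt{t+1}\,\|c_L\|_2. \tag{5}
$$
Let $R$ contain each element of $L$ independently with probability $\eta=1/(t+1)$. For a fixed pair $(x,I)$,
$$
E_R\Big[\mathbf 1_{R\cap I=\emptyset}\sum_{i\in R}c_ix_i\Big]=(1-\eta)^{|L\cap I|}\,\eta\sum_{i\in L\setminus I}c_ix_i.
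$$
Since $(1-\eta)^t\ge1/e$, inequality (2) with $T=R$ bounds the left side of (5) by
$$
\frac e\eta\,E_RE_\mu\Big|\sum_{i\in R}c_ix_i\Big|\le\frac e\eta\,E_R\|c_R\|_2\le\frac e{\sqrt\eta}\|c_L\|_2.
$$

*Part 2: the sum $\xi$ is small under $\nu$.* From $\xi<4W$ we get $|\xi|\le8W-\xi$. So (3) gives $E_\nu|\xi|\le9E_\nu W$. Also $W\le|\xi|/18+W\mathbf 1_{|\xi|\le18W}$. Therefore
$$
E_\nu|\xi|\le18E_\nu\big[W\mathbf 1_{|\xi|\le18W}\big]\le\frac{18}\alpha E_\mu\big[W\mathbf 1_{|\xi|\le18W}\big].
$$
By considering the largest $|c_i|$ with $i\in I$, we see that
$$
W\mathbf 1_{|\xi|\le18W}\le\sum_{i\in I}t|c_i|\,\mathbf 1_{|\xi|\le18t|c_i|}.
$$
Under $\mu$ the set $I$ is independent of $x$, so
$$
E_\nu|\xi|\lesssim\frac{t^3}{\alpha d}\sum_{i:\,c_i\ne0}\frac{c_i^2}{\sigma(|c_i|)}.
$$
Order the $|c_i|$ decreasingly and put $\tau_i=\sum_{j\ge i}c_j^2$. Then $\sigma(|c_i|)^2\ge\tau_i$, so the $i$th term of the sum is at most $2(\sqrt{\tau_i}-\sqrt{\tau_{i+1}})$. Thus the sum is at most $2$. For a suitable absolute constant $C_1$ we obtain
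$$
E_\nu|\xi|\le\lambda/2,\qquad\text{where}\quad\lambda=\frac{C_1t^3}{\alpha d}=\frac{C_1t^3\alpha}{\Lambda^2}. \tag{6}
$$

*Part 3: conclusion.* By (6) and Markov's inequality,
$$
\alpha/2\le\mu(|\xi|\le\lambda)\lesssim\lambda/\sigma(\lambda).
$$
Let $T=\{i\in J:|c_i|>\lambda\}$ and $L=J\setminus T$. Since $\sigma(\lambda)^2=|T|\lambda^2+\|c_L\|_2^2$, it follows that
$$
|T|\lesssim\alpha^{-2}=d/\Lambda^2,\qquad\|c_L\|_2\lesssim\lambda/\alpha\lesssim t^3/\Lambda^2.
$$

Suppose that $\Lambda\ge Mt^2$ for a large absolute constant $M$. Let $Z=\sum_{i\in T}c_ix_i$, let $A$ be the event $I\cap T=\emptyset$, and let $\delta=1-\nu(A)$. By (4), $\delta\lesssim1/M$. On $A$ we have
$$
|Z|\le|\xi|+\Big|\sum_{i\in L\setminus I}c_ix_i\Big|+t\lambda.
$$
So (5) and (6) give
$$
E_\nu[|Z|\mathbf 1_A]\lesssim t^4/\Lambda^2\le1/M^2. \tag{7}
$$

For a lower bound, put $w(v)=3^{|T|}\nu(A,\ x_T=v)$. By (2), $0\le w\le1$, and the mean of $w$ is $1-\delta$. We have $E_\mu Z^4\le3(E_\mu Z^2)^2$, so Hölder's inequality gives $E_\mu|Z|\ge(E_\mu Z^2/3)^{1/2}$. By the Cauchy–Schwarz inequality,
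$$
E_\nu[|Z|\mathbf 1_A]=E_\mu|Z|-E_\mu\big[|Z|(1-w(x_T))\big]\ge\big(3^{-1/2}-\sqrt\delta\big)(E_\mu Z^2)^{1/2}.
$$
Here $E_\mu Z^2=\frac23(1-\|c_L\|_2^2)$. For large $M$ the right side is at least $1/4$, which contradicts (7). $\square$

**Theorem 1.** Let $k\ge3$ and $1\le t\le n$. A family that is one-sided in $X$ contains a fraction $\lesssim t^2/\sqrt n$ of the $t$-faces. In particular, this bound holds for the $t$-faces that meet a convex set containing no integer point of $X$.

**Proof.** Let $h=\lfloor k/3\rfloor$. Partition $\{0,\dots,k-1\}$ into blocks: the triples $\{a,a+h,a+2h\}$ for $0\le a<h$, and at most two singletons. Choose a uniformly random $t$-face, with free set $I$. Give each fixed coordinate the block containing its value, and give each free coordinate a uniformly random triple. Let $J$ be the set of coordinates that receive a triple.

Condition on the blocks. Then $I$ is a uniform $t$-subset of $J$, and the coordinates in $J\setminus I$ are independent and uniform in their triples. Identify each triple affinely with $\{-1,0,1\}$. Let $\mathcal A$ consist of the pairs $(x,I)$ for which the face through $x$ with free set $I$ belongs to the family.

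Condition (i) of Lemma 2 is clear. A free coordinate varies by at most $k-1\le4h$, so (1) implies (ii). The conditional probability that the face belongs to the family is therefore $\lesssim t^2/\sqrt{|J|}$.

Since $3h/k\ge3/5$, the variable $|J|$ stochastically dominates $1+\mathrm{Bin}(n-1,3/5)$. Hence $E|J|^{-1}\le5/(3n)$, and Jensen's inequality proves the first statement.

For the second, choose a point of the convex set in each face that meets it. The convex hull of these points is a polytope, which can be strictly separated from every integer point of $X$. So these faces form a one-sided family. $\square$

Nonconvex objectives need one more estimate. Given a number $\theta$, call a face *mixed* if it contains both an integer point with $f<\theta$ and an integer point with $f\ge\theta$.

**Lemma 3.** For $k\ge3$ and every $\theta$, the fraction of $t$-faces that are mixed is $\lesssim t/\sqrt n$.

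**Proof.** Let $x$ be a uniform integer point of $X$. Put $\xi_i=q_ix_i^2-r_ix_i$, and define $\rho_i$ as in Lemma 1.

We first check the variance condition. Write $u=x_i-(k-1)/2$. The orthogonal polynomials $u$ and $u^2-(k^2-1)/12$ have mean squares $(k^2-1)/12$ and $(k^2-1)(k^2-4)/180$. After normalization they are bounded by $\sqrt3$ and $\sqrt5$, as one checks at $u=0$ and $u=(k-1)/2$. Thus $|\xi_i-E\xi_i|^2\le8\operatorname{Var}\xi_i$, and Lemma 1 applies.

Order the $\rho_i$ decreasingly. Then $Q(f(x),\rho_i)\lesssim i^{-1/2}$ whenever $\rho_i>0$. If the face through $x$ with free set $I$ is mixed, then $\sum_{i\in I}\rho_i>0$ and $|f(x)-\theta|\le\sum_{i\in I}\rho_i$. By subadditivity this has probability $\lesssim\sum_{i\in I}i^{-1/2}$. The average of this sum over $I$ is at most $2t/\sqrt n$. $\square$

## 3. A Branch and Bound algorithm and its complexity

Replace $f$ by $k^nf+\sum_ik^{i-1}x_i$. This preserves the signs of the $q_i$, and an optimal solution of the new problem is optimal for the old one. We may thus assume that $f$ takes distinct values on $X\cap\mathbb Z^n$. Let $f^*$ be the optimal value, with $f^*=+\infty$ if the problem is infeasible.

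As in [14], the lower bound of a box $Y$ ignores the constraints:
$$
\ell(Y)=\min\{f(x):x\in Y\cap\mathbb Z^n\}.
$$
We use one of two feasibility tests. The *weak test* deletes $Y$ if a single constraint is violated at every point of $Y$. The *strong test* deletes $Y$ if $Y\cap S=\emptyset$.

**Algorithm A**

**Step 1:** Choose an order of the variables, and start with the list $\{X\}$.

**Step 2:** If the list is empty, report infeasibility and stop. Otherwise remove a box $Y$ with least $\ell(Y)$. If the point attaining $\ell(Y)$ is feasible, output it and stop.

**Step 3:** If the test deletes $Y$, return to Step 2.

**Step 4:** If $Y$ has at least two free coordinates, partition it into $k$ faces by fixing the first of them. If $Y$ has one free coordinate $x_i$, the constraints reduce to bounds $\underline x\le x_i\le\overline x$. In that case partition its integer points into at most three segments: those with $x_i<\underline x$, the remaining ones with $x_i>\overline x$, and the feasible ones. Add the parts to the list and return to Step 2.

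**Remark 1.** The segments made in Step 4 are never partitioned again. When selected, each is deleted or stops the algorithm.

**Remark 2.** With the weak test, the work per box is $O((m+1)n)$ arithmetic operations, apart from maintaining the list. The strong test requires a linear program.

Call a box *live* if $\ell(Y)<f^*$ and the test does not delete it.

**Lemma 4.** Algorithm A solves $(QP)$ and partitions only live boxes. Moreover, let $F$ be a face on which $f$ is convex, or a face with no feasible integer point. Then the live boxes contained in $F$ are one-sided in $F$.

**Proof.** If an optimal solution $x^*$ exists, it is never deleted. So every selected box has $\ell(Y)\le f^*$, and any output is optimal. If $\ell(Y)=f^*$, then $x^*$ attains $\ell(Y)$ and the algorithm stops. Thus only live boxes are partitioned.

Let $y$ be an integer point of $F$. If $y$ violates constraint $j$, take $c(y)=a_j$. Every live box contains a point $z$ with $a_j^Tz\le b_j<a_j^Ty$, which is (1). If $y$ is feasible, then $f$ is convex on $F$, and we take $c(y)=\nabla f(y)$. Every live box in $F$ contains a point $z$ with $f(z)<f^*\le f(y)$, and convexity gives (1). $\square$

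**Theorem 2.** Let $k\ge3$. For any number of constraints, the expected number of boxes generated by Algorithm A is

(a) $\lesssim k^{n-1}/\sqrt{n_+}$ with either test, if $n_+\ge1$ and the variables with $q_i\ge0$ come last, in uniformly random order;

(b) $\lesssim k^{n-1}/n^{1/4}$ with either test, if the order is uniformly random;

(c) $\lesssim k^{n-1}/\sqrt n$ with the strong test, if the order is uniformly random and $k\ge n^3$.

**Proof.** Let $p_t$ be the fraction of $t$-faces that are live. For a uniformly random order, the expected number of boxes is at most
$$
1+3k^{n-1}p_1+\sum_{t=2}^nk^{n-t+1}p_t\le1+9k^{n-1}\sum_{t=1}^n3^{-t}p_t. \tag{8}
$$

(a) Fixing the first $n-n_+$ variables generates $\lesssim k^{n-n_+}$ boxes. The objective is convex on each resulting face $F$. By Lemma 4 and Theorem 1, a fraction $\lesssim t^2/\sqrt{n_+}$ of the $t$-faces of $F$ are live. Apply (8) inside each $F$ and sum over the at most $k^{n-n_+}$ faces.

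(b) Take $\theta=f^*$ in the definition of a mixed face. Call a face *low* if all its integer points have $f<f^*$. Every live face is mixed or low, and a low face has no feasible integer point.

Choose a uniform integer point $x$ and a uniform order. Let $F_s$ be the face through $x$ whose last $s$ coordinates are free. For $s\in\{t,2t,4t,\dots\}$ with $s\le n$, let $B_s$ be the event that $F_s$ is low and that either $2s>n$ or $F_{2s}$ is mixed. If $F_t$ is low, some $B_s$ occurs. By Lemma 3,
$$
P(B_s)\lesssim\min\{1,s/\sqrt n\}.
$$
Given $F_s$ and the larger faces, $F_t$ is a uniform $t$-face of $F_s$. So Lemma 4 and Theorem 1 show that, given $B_s$, the face $F_t$ is live with probability $\lesssim t^2/\sqrt s$. Hence
$$
p_t\lesssim\frac t{\sqrt n}+t^2\sum_{s=t,2t,4t,\dots}\min\Big\{\frac1{\sqrt s},\sqrt{\frac sn}\Big\}\lesssim\frac{t^2}{n^{1/4}}.
$$
The last step holds because the terms decrease geometrically on both sides of $s=\sqrt n$. Now apply (8).

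(c) Under the strong test, a live face either is mixed, or meets $S$ without containing a feasible integer point. By Lemma 3 and (8), it suffices to show that a fraction $\lesssim t/\sqrt n$ of the $t$-faces are of the second kind. We may assume $S\ne\emptyset$.

Suppose first that $S$ contains a ball of radius $n^{3/2}$, with centre $z_0$. Put $\varepsilon=\sqrt t/(2n^{3/2})$ and $S'=(1-\varepsilon)S+\varepsilon z_0$. Every point within distance $\sqrt t/2$ of $S'$ lies in $S$. Rounding the free coordinates shows that a $t$-face meeting $S'$ contains a feasible integer point.

Fix the free set, and let $K'\subseteq K$ be the projections of $S'$ and $S$ on the other coordinates. Faces of the second kind correspond to integer points of $K\setminus K'$, and $\operatorname{vol}(K\setminus K')\le n\varepsilon k^{n-t}$.

The uniform distributions on $\{0,\dots,k-1\}$ and on $[-\frac12,k-\frac12]$ differ by at most $1/k$ on every interval. Replacing one coordinate at a time, we see that their products differ by at most $n/k$ on every convex set. The required fraction is therefore at most $n\varepsilon+2n/k\lesssim t/\sqrt n$.

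Suppose next that $S$ contains no such ball. By John's theorem [11], a convex body lies in the $n$-fold concentric dilate of an inscribed ellipsoid. Hence $S$ lies in a slab $|u^Tz-\beta|\le n^{5/2}$ with $\|u\|_2=1$. This is also true if $S$ has empty interior.

Let $x$ be a uniform integer point of $X$, and let $\zeta$ be independent and uniform in $[-\frac12,\frac12]^n$. If the face through $x$ with free set $I$ meets $S$, then
$$
|u^T(x+\zeta)-\beta|\le n^{5/2}+\frac{\sqrt n}2+k\sum_{i\in I}|u_i|.
$$
Hyperplane sections of the unit cube have volume at most $\sqrt2$ [2], so $u^T(x+\zeta)$ has density at most $\sqrt2/k$. The average of $\sum_{i\in I}|u_i|$ over $I$ is at most $t/\sqrt n$. The required fraction is thus $\lesssim n^{5/2}/k+t/\sqrt n\lesssim t/\sqrt n$. $\square$

For comparison, call a Branch and Bound method a *box method* if it partitions the integer points of boxes into sub-boxes and, on infeasible instances, deletes only boxes disjoint from $S$. Any branching rule and any lower bound are allowed. The next theorem uses the known examples of [10] and [5,6]; we include the short proofs.

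**Theorem 3.** Fix any objective function.

(a) For every $k\ge2$ there is an instance with two constraints on which every box method generates at least $k^{n-1}/(3\sqrt n)$ boxes.

(b) For $k=2$ there is an instance on which every box method generates at least $2^n$ boxes.

**Proof.** (a) By Chebyshev's inequality, at least three quarters of the integer points of $X$ have their coordinate sum in a set of at most $2k\sqrt n$ integers. So some sum $s$ is attained by at least $k^{n-1}/(3\sqrt n)$ points. Impose $2\sum_ix_i=2s+1$, which has no integer solution.

A box containing two integer points with sum $s$ also contains their coordinatewise maximum, whose sum is at least $s+1$. Such a box meets $S$. So the points with sum $s$ lie in different deleted boxes.

(b) Impose $2\sum_{i\in J}x_i+2\sum_{i\notin J}(1-x_i)\ge1$ for every $J\subseteq\{1,\dots,n\}$. No integer point is feasible, but the midpoint of every edge of the cube is in $S$. Only single points can be deleted. $\square$

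## 4. The bisection algorithm

The implementable algorithm of [14] halves a longest edge of the current box. Let **Algorithm B** be Algorithm A with a uniformly random order and with Step 4 replaced by the following.

**Step 4′:** Halve the first longest edge of $Y$. Add the two parts to the list and return to Step 2.

For convex objectives this is Zhu's partition rule with random tie-breaking. Unlike his algorithm, it selects boxes by their lower bounds and tests all constraints. Lemma 4 holds for it with the same proof.

**Theorem 4.** Let $k=2^l\ge4$ and $n\ge2$, and suppose that all $q_i\ge0$. With either test, the expected number of boxes generated by Algorithm B is $\lesssim k^{n-1}/\sqrt n$.

**Proof.** Divide a face into a grid of boxes, with $M_i$ intervals in each free direction $i$. We claim that the number of live boxes in this grid is at most
$$
\prod_iM_i-\prod_i(M_i-1)\le\Big(\prod_iM_i\Big)\sum_i\frac1{M_i}. \tag{9}
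$$
This combines Zhu's deletion of an orthant with a case of the Haussler–Long lemma [8].

Index the boxes by vectors $w$ with $0\le w_i<M_i$. The functions $\phi_v(w)=\prod_i\mathbf 1[w_i\ge v_i]$, for $0\le v_i<M_i$, span all functions of $w$. Suppose that all $v_i\ge1$, and let $y$ be the lowest vertex of box $v$. By Lemma 4, the closed orthant at $y$ with the signs of $c(y)$ contains no live box.

Hence some product, whose $i$th factor is $\mathbf 1[w_i\ge v_i]$ or $1-\mathbf 1[w_i\ge v_i]$, vanishes on all live boxes. Expanding it expresses $\phi_v$ on the live boxes through functions $\phi_{v'}$ with some $v'_i=0$. Counting these functions proves (9).

A box partitioned by Algorithm B has $2s$ integer values in each of its last $t$ coordinates and $s$ in each of the others. Here $1\le t\le n$ and $s\in\{1,2,4,\dots,k/2\}$.

If $s=1$, the box lies in a live $t$-face. By (9), each such face contains at most $t(k/2)^{t-1}$ live boxes of this shape. Lemma 4 and Theorem 1 give $p_t\lesssim t^2/\sqrt n$. So the expected number of these boxes is at most
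$$
\sum_tk^{n-t}p_t\,t(k/2)^{t-1}\lesssim\frac{k^{n-1}}{\sqrt n}\sum_tt^32^{-t}\lesssim\frac{k^{n-1}}{\sqrt n}.
$$

If $s\ge2$, apply (9) to $X$. It gives at most $2n\,2^{-t}(k/s)^{n-1}$ live boxes of each shape. The sum over $t$ and $s\ge2$ is $\lesssim n2^{-n}k^{n-1}\lesssim k^{n-1}/\sqrt n$.

Each partition generates two boxes, so the theorem follows. $\square$

## 5. Discussion and conclusions

With two values per variable, no box method beats complete enumeration in the worst case. With $k\ge3$ values, the guaranteed saving is a factor of order at least $kn^{1/4}$, for every separable quadratic objective and any number of constraints. The best possible worst-case saving has order exactly $k\sqrt n$ when $n_+$ is at least a fixed fraction of $n$, which includes integer linear programming. The same holds for all objectives of $(QP)$ when $k\ge n^3$ and the strong test is used.

One case is not settled. If $n_+=o(n)$ and $3\le k<n^3$, our upper and lower bounds differ by a factor of order at most $n^{1/4}$. We conjecture that $k^{n-1}/\sqrt n$ is the correct order there too. Our argument stops because, for a concave objective, the centre of a large face can be feasible while most points of that face have smaller objective value. No halfspace as in (1) need exist at that centre.
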